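\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\DI{\mathsf{D}^I}
\def\DB{\mathsf{D}^B}

\title{Revealing Linear Equilibria between Informed Traders and a Broker,\\ and Their Non-Standard Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of Bergault and S\'anchez-Betancourt between a broker and $N$ informed traders with identical parameters. Each trader observes a common signal, a private signal, and the broker's trading speed. The broker observes the common signal and the speed of each client. We consider exact Nash equilibria in symmetric linear strategies whose trading speeds reveal the relevant private information. Under explicit conditions on the parameters, which allow any horizon, we prove that no sequence of such equilibria converges to the mean field equilibrium proposed for this game, or to its closed-loop counterpart. For small permanent impact, we construct a revealing equilibrium for every $N\ge2$ and identify its limit. Under a non-degeneracy condition, the broker's limiting speed differs from the proposed one at first order in the permanent impact. The difference depends on the mean-reversion rate of the private signals, even when their volatility tends to zero. It therefore cannot be recovered from the limiting game.
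\end{abstract}

\section{Introduction}

A broker who hedges client flow in a lit market moves the price, and his clients have reason to watch him. How much he should externalise then depends on what they conclude from his trades. With many clients, it is customary to replace this game by a mean field game. We ask whether that replacement describes the equilibria of the finite game.

Cartea and S\'anchez-Betancourt \cite{CSB} introduce a model of a broker with an informed client, and Cartea et al.\ \cite{CJSB} study its Nash equilibrium under perfect information. Bergault and S\'anchez-Betancourt \cite{BSB} formulate a game with $N$ informed traders. Each trader has a private signal and sees the broker's speed, but sees neither his inventory nor the other clients' orders. They regard this game as intractable for large $N$, and solve a mean field game in closed form as an approximation. In their solution, the private signals average out and play no role in the broker's strategy.

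Several later papers add learning. In Wu and Jaimungal \cite{WJ}, the broker learns from prices, and a Nash equilibrium exists for short horizons. In Aqsha et al.\ \cite{ADSB}, the broker can also learn from order flow, while the trader postulates exogenous dynamics for the broker's speed. Bergault et al.\ \cite{BCY} and Cartea et al.\ \cite{CMSB} study the information leaked by a liquidity provider who acts as a Stackelberg leader. The authors of \cite{BCY} point out that closed-loop Nash equilibria with incomplete information remain poorly understood in this setting.

The model of \cite{BSB} is a major--minor mean field game in the sense of Huang \cite{Huang}. Such games have an open-loop and a closed-loop version; see Carmona and Wang \cite{CW}. When all states are observed, Cardaliaguet et al.\ \cite{CCP} show that Markov equilibria of the finite game converge to the closed-loop version, provided the master equations have a classical solution. We find a different picture under the information structure of \cite{BSB}.

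We take traders with identical parameters. A strategy is a rule that maps observations to trades, so a player who deviates expects the others to keep their rules and to react accordingly. We consider symmetric linear rules with arbitrary dependence on the past. We call an equilibrium \emph{revealing} if each client's flow reveals her private signal to the broker, and the broker's speed reveals the average private signal to the clients. Write $b$ for the permanent impact, $\eta^I,\eta^B$ for the transaction costs, and $a^I,a^B$ for the terminal penalties. We prove three results.

\begin{enumerate}
\item Suppose that $0<b<2a^B$ and $3a^I\eta^B\ne(3a^B-b)(\eta^I-\eta^B)$. Then, as $N\to\infty$, all revealing equilibria stay a fixed distance away from the solution of \cite{BSB} and from its closed-loop counterpart (Theorem \ref{thm:gap}). The horizon is arbitrary, and we assume no bound on the strategies that is uniform in $N$.
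\item For $b$ below a threshold independent of $N$, a revealing equilibrium exists for every $N\ge2$ and is locally unique. Its outcome is described by ten functions of time, which converge at rate $1/N$. In the limit, the broker's optimality condition has an additional term (Theorem \ref{thm:exist}).
\item If $a^I\eta^B\neq a^B(\eta^I-\eta^B)$, this term changes the broker's speed at first order in $b$. The change is different for each mean-reversion rate of the private signals, and it does not depend on their volatility (Theorem \ref{thm:k}).
\end{enumerate}

The mechanism is as follows. A trader knows the common signal, so she attributes any surprise in the broker's speed to the other clients' private signals. Their average is of order $N^{-1/2}$, but it is the only explanation available, and the weight she gives to the surprise does not fade with $N$. She forecasts further hedging, and she trades ahead of its price impact. The broker accounts for this reaction in all his trades, including those driven by the common signal.

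The idea that noise determines the reaction to a deviation appears in Ba\c{s}ar \cite{Basar} and in Klemperer and Meyer \cite{KM}. The broker's incentive is a form of signal jamming, as in Fudenberg and Tirole \cite{FT}. The effect differs from that studied by Fudenberg et al.\ \cite{FLP}, where small players may fail to be negligible: in the equilibria we construct, the influence of one trader is of order $1/N$. We describe strategies by their responses to the primitive shocks, an approach used by Babichenko \cite{Bab} for dynamic games with endogenous signals.

Section \ref{sec:game} sets up the finite game and derives its optimality conditions. Section \ref{sec:gap} proves the non-convergence result. Section \ref{sec:exist} constructs the equilibrium and studies its limit, and Section \ref{sec:concl} concludes.

\section{The game with $N$ informed traders}\label{sec:game}

\subsection{Framework}

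Fix $T>0$ and $N\ge2$, and set $\eps=1/N$. All model parameters are positive constants. Given independent Brownian motions $W^\alpha,W^1,\dots,W^N$, the common and private signals start at zero and satisfy
\[
\d\alpha_t=-k^\alpha\alpha_t\,\d t+\sigma^\alpha\d W^\alpha_t,\qquad
\d\alpha^n_t=-k\,\alpha^n_t\,\d t+\sigma^I\d W^n_t .
\]
We write $\theta=\eps\sum_n\alpha^n$. The inner product and norm of $L^2=L^2(0,T)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We set
\[
(Vw)_t=\int_0^tw,\qquad (V^*w)_t=\int_t^Tw,\qquad A^i=2\eta^i+2a^i(V+V^*)+2\phi^iV^*V,\quad i\in\{I,B\},
\]
so that $\frac12\langle w,A^iw\rangle=\eta^i\|w\|^2+a^i(Vw)_T^2+\phi^i\|Vw\|^2$. Throughout, $\tau=T-t$ and $\ell=T-s$.

Trader $n$ buys from the broker at speed $\nu^n$ and holds $Q^n=V\nu^n$. The averages over traders are $\bar\nu$ and $\bar Q$. The broker buys in the lit market at speed $\nu^B$ per client. With $Y=V\nu^B$, his inventory per client is $\bar Q^B=Y-\bar Q$. The criteria (2.1) and (2.2) of \cite{BSB} read
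\begin{align*}
J^n&=\E\Big[\langle Q^n,b\nu^B+\alpha+\alpha^n\rangle-\tfrac12\langle\nu^n,A^I\nu^n\rangle\Big],\\
J^B&=\E\Big[\Lambda(\bar\nu,\nu^B;\alpha)+\eps\,\eta^I\sum_n\|\nu^n-\bar\nu\|^2\Big],
\end{align*}
where, with $r=V(u-v)$,
\[
\Lambda(v,u;p)=\langle r,bu+p\rangle+\eta^I\|v\|^2-\eta^B\|u\|^2-a^Br_T^2-\phi^B\|r\|^2 .
\]

Trader $n$ observes $(\alpha,\alpha^n,\nu^B)$, and the broker observes $(\alpha,\nu^1,\dots,\nu^N)$. Each player also sees the price. Under that player's beliefs, its drift is known and its noise is independent of the signals. The rules below do not use this noise, but deviations may.

\subsection{Linear strategies and definition of equilibria}

A bounded operator on $L^2$ is \emph{causal} if, for each $t$, it maps functions vanishing on $[0,t]$ to functions vanishing on $[0,t]$. A \emph{linear profile} consists of the rules
\begin{equation}\label{rules}
\nu^n=F\alpha+G\alpha^n+H\nu^B,\qquad \nu^B=F^B\alpha+L\bar\nu,
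\end{equation}
where $F,G,H,F^B,L$ are causal, and $\Id-LH$ and $\Id-(1-\eps)LH$ have causal inverses. Linear feedback on one's own inventory reduces to this form by substitution. The outcome is
\[
\nu^B=U^\alpha\alpha+U\theta,\qquad \nu^n=G^\alpha\alpha+G\alpha^n+HU\theta,
\]
with $U=(\Id-LH)^{-1}LG$, $U^\alpha=(\Id-LH)^{-1}(F^B+LF)$, and $G^\alpha=F+HU^\alpha$.

Suppose that trader $n$ uses an arbitrary speed $\nu$ while the others follow \eqref{rules}. Then
\[
b\nu^B=K\nu+b\big(\Id-(1-\eps)LH\big)^{-1}\Big[\big(F^B+(1-\eps)LF\big)\alpha+\eps LG\sum_{m\ne n}\alpha^m\Big],
\]
where
\begin{equation}\label{K}
K=b\,\eps\,\big(\Id-(1-\eps)LH\big)^{-1}L .
\end{equation}
She knows $\nu$. Whatever she does, her observations therefore carry the same information as $(\alpha,\alpha^n,U\sum_{m\neq n}\alpha^m)$. Likewise, those of the broker carry the same information as $(\alpha,G\alpha^1,\dots,G\alpha^N)$.

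\begin{definition}
A linear profile is an \emph{equilibrium} if no player gains by switching to another square-integrable speed adapted to that player's observations. It is \emph{revealing} if each of the processes $G\alpha^1$ and $U\alpha^1$ generates the same completed filtration as $\alpha^1$.
\end{definition}

\subsection{The optimality conditions}

For $q,y\in H^1(s,T)$, write $v=\dot q$, $u=\dot y$, and $r=y-q$. Define
\begin{align*}
\DI[q;p]_t&=-2\eta^Iv_t-2a^Iq_T+\int_t^T(p-2\phi^Iq),\\
\DB[q,y;p]_t&=-2\eta^Bu_t-(2a^B-b)\,r_T+\int_t^T(bv+p-2\phi^Br),\\
\xi[q,y;p]_t&=2\eta^Iv_t+2a^Br_T+\int_t^T(2\phi^Br-bu-p).
\end{align*}
The first is a trader's gradient when the price drift is $p$. The other two are the gradients of $\Lambda$ in $u$ and in $v$. Thus $\xi$ is the marginal value of client flow to the broker. We say that $(q,y)$ solves $\mathcal E(H,K)$ on $[s,T]$ with signals $(p^I,p^B)$ if
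\begin{equation}\label{E}
\DI[q;bu+p^I]+K^*q=0,\qquad \DB[q,y;p^B]+H^*\xi[q,y;p^B]=0\qquad\text{on }[s,T].
\end{equation}
The adjoint of a causal operator uses only future values. Hence \eqref{E} is meaningful, and the restriction of a solution to a later interval is again a solution.

Let $e^s_t=e^{-k(t-s)}\mathbf 1_{t\ge s}$, and define $e^{\alpha,s}$ in the same way with $k^\alpha$. The responses to a shock at time $s$ are
\[
d^s=Ge^s,\quad u^s=Ue^s,\quad z^s=Hu^s,\qquad v^{\alpha,s}=G^\alpha e^{\alpha,s},\quad u^{\alpha,s}=U^\alpha e^{\alpha,s}.
\]
They vanish before $s$ and are continuous in $s$ with values in $L^2$. Since $u^s=L(d^s+z^s)$, we have
\begin{equation}\label{Kid}
K(d^s+\eps z^s)=b\,\eps\,u^s .
\end{equation}

\begin{lemma}\label{lem:foc}
A revealing linear profile is an equilibrium if and only if the following hold.
\begin{itemize}
\item[$(i)$] For all $w\in L^2$, we have $\langle Vw,Kw\rangle\le\frac12\langle w,A^Iw\rangle$ and $\Lambda(Hw,w;0)\le0$.
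\item[$(ii)$] For every $s$, on $[s,T]$,
\begin{equation}\label{dz}
\DI[Vd^s;e^s]+K^*Vd^s=0,\qquad \DI[Vz^s;bu^s]+K^*Vz^s=0 .
\end{equation}
Moreover, $Z^s:=(V(d^s+z^s),Vu^s)$ solves $\mathcal E(H,K)$ with signals $(e^s,0)$, and $(Vv^{\alpha,s},Vu^{\alpha,s})$ solves it with signals $(e^{\alpha,s},e^{\alpha,s})$.
\end{itemize}
\end{lemma}

\begin{proof}
If trader $n$ adds $w$ to her speed, then $b\nu^B$ changes by $Kw$, and $J^n$ changes by
\[
\E\big\langle w,\DI[Q^n;b\nu^B+\alpha+\alpha^n]+K^*Q^n\big\rangle+\E\big[\langle Vw,Kw\rangle-\tfrac12\langle w,A^Iw\rangle\big].
\]
If the broker adds $w$, then every $\nu^n$ changes by $Hw$, and $J^B$ changes by
\[
\E\big\langle w,\DB[\bar Q,Y;\alpha]+H^*\xi[\bar Q,Y;\alpha]\big\rangle+\E\,\Lambda(Hw,w;0).
\]
The admissible $w$ form a vector space containing $L^2$. So the profile is an equilibrium if and only if $(i)$ holds and the linear terms vanish.

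Each gradient is a sum of Wiener integrals $\int_0^T\gamma^s\,\d W_s$ against independent Brownian motions that the player observes. These are $W^\alpha$, $W^n$, and $\sum_{m\ne n}W^m$ for the trader, and $W^\alpha$ and $\sum_mW^m$ for the broker. Such a sum is orthogonal to all adapted processes if and only if each $\gamma^s$ vanishes on $[s,T]$ for almost every $s$. By continuity, this then holds for every $s$.

In the trader's gradient, the kernel of $\sum_{m\ne n}W^m$ is $\eps\sigma^I$ times the second expression in \eqref{dz}. The kernel of $W^n$ exceeds it by $\sigma^I$ times the first. The two equations in \eqref{dz} add up to the first equation for $Z^s$. The remaining kernels give the other equations in $(ii)$.
\end{proof}

\section{Facing many informed traders: failure of the standard limits}\label{sec:gap}

\subsection{The standard mean field equilibria}

For $i\in\{I,B\}$, let $\psi^i>0$ solve $\eta^i\ddot\psi^i=\phi^i\psi^i$ with $\psi^i_T=1$ and $\eta^i\dot\psi^i_T=-a^i$. A trader with no influence on the price responds to her private signal through
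\begin{equation}\label{G0}
G^\circ=(\Id-f^\circ_1V)^{-1}f^\circ_0,\qquad
f^\circ_0(s)=\frac1{2\eta^I}\int_s^T\frac{\psi^I_t}{\psi^I_s}\,e^{-k(t-s)}\,\d t,\qquad f^\circ_1=\frac{\dot\psi^I}{\psi^I}.
\end{equation}
This follows by differentiating $v\psi^I-q\dot\psi^I$ along a solution of $\DI[q;e^s]=0$.

\begin{definition}\label{def:mfe}
A \emph{standard mean field equilibrium} is given by real-analytic functions $g^\star=(g^\star_\alpha,g^\star_1,g^\star_2)$ and $h^\star=(h^\star_\alpha,h^\star_1,h^\star_2)$ on $[0,T]$, with $g_2^\star(T)=0$, and by the speeds
\[
\bar\nu^\star=g^\star\cdot(\alpha,\bar Q,Y),\qquad \nu^{B,\star}=h^\star\cdot(\alpha,\bar Q,Y),\qquad \nu^{I,\star}=\bar\nu^\star+G^\circ\alpha^1,
\]
where $\bar Q=V\bar\nu^\star$ and $Y=V\nu^{B,\star}$. We require that $\nu^{I,\star}$ be a best response to the process $\nu^{B,\star}$. We also require that $\nu^{B,\star}$ be a best response either to the process $\bar\nu^\star$ \emph{(open loop)} or to the feedback rule $g^\star$ \emph{(closed loop)}.
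\end{definition}

The solution in \cite{BSB} is of the open-loop type. Its coefficients solve polynomial differential equations, so they are analytic. The same holds for any solution on $[0,T]$ of the closed-loop Riccati equations.

A deviation $w$ of the broker changes the clients' flow by $H^\star w$. Here $H^\star=0$ in the open-loop case, and $H^\star=(\Id-g_1^\star V)^{-1}g_2^\star V$ in the closed-loop case. Since $g^\star_2(T)=0$, in both cases
\begin{equation}\label{Hstar}
\big|\big((H^\star)^*x\big)_s\big|\le C\ell^2\sup_{[s,T]}|x| .
\end{equation}
As in Lemma \ref{lem:foc}, the response to a common shock at time $s$ solves $\mathcal E(H^\star,0)$ with signals $(e^{\alpha,s},e^{\alpha,s})$.

\subsection{Estimates near the horizon}

The broker earns a fee that is convex in the client flow. If his clients reacted too strongly to him, his problem would not be concave. This gives a bound on $H$ that holds in every revealing equilibrium.

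\begin{lemma}\label{lem:apriori}
There are $\delta\in(0,T)$ and $C>0$, depending only on the model parameters, such that every revealing equilibrium, for every $N$, satisfies the following when $\ell\le\delta$.
\begin{itemize}
\item[$(i)$] The norm of $H$ on $L^2(s,T)$ is at most $C$.
\item[$(ii)$] $\|d^s\|\le C\ell^{3/2}$, $\|u^s\|\le C\ell^{5/2}$, and $\|z^s\|\le C\ell^{7/2}$.
\item[$(iii)$] A solution of $\mathcal E(H,K)$ on $[s,T]$ is determined by its signals and by $(q_s,y_s)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $w$ supported in $[s,T]$, we have $\sup|Vw|\le\ell^{1/2}\|w\|$. So $\Lambda(Hw,w;0)\le0$ gives
\[
\eta^I\|Hw\|^2\le\eta^B\|w\|^2+C\ell\big(\|w\|^2+\|Hw\|^2\big),
\]
which proves $(i)$ for small $\delta$.

Let $x$ be supported in $[s,T]$ and satisfy $\DI[Vx;p]+K^*Vx=0$ there. Pairing with $x$ and using Lemma \ref{lem:foc}$(i)$, we obtain
\[
\langle Vx,p\rangle=\langle x,A^Ix\rangle-\langle Vx,Kx\rangle\ge\eta^I\|x\|^2 .
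\]
Therefore
\begin{equation}\label{coerc}
\|x\|\le \ell\,\|p\|_{L^2(s,T)}/\eta^I .
\end{equation}
By \eqref{dz}, $\|d^s\|\le C\ell^{3/2}$ and $\|z^s\|\le C\ell\|u^s\|$. Next, pair the broker's equation for $Z^s$ with $u^s$ to get $\langle\DB,u^s\rangle+\langle\xi,z^s\rangle=0$. For zero initial inventories and $p^B=0$, we have, in $L^2(s,T)$,
\begin{equation}\label{gradbounds}
\|\DB+2\eta^Bu\|\le C\ell(\|u\|+\|v\|),\qquad \|\xi\|\le C(\|v\|+\ell\|u\|).
\end{equation}
Hence $2\eta^B\|u^s\|^2\le C\ell\,\|u^s\|\,(\|u^s\|+\|d^s\|)$, and $(ii)$ follows for small $\delta$.

For $(iii)$, consider the difference of two solutions. It satisfies $\|v\|\le C\ell\|u\|$ by \eqref{coerc}. Then $(i)$ and \eqref{gradbounds} give $\|u\|\le C\ell\|u\|$, so $u=v=0$ for small $\delta$.
\end{proof}

\subsection{The paths of the mean field game}

Fix a standard mean field equilibrium. Let $\mathcal S$ be the three-dimensional space of solutions $X=(p,q,y)$ on $[0,T]$ of
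\[
\dot p=-k^\alpha p,\qquad \dot q=g^\star\cdot X,\qquad \dot y=h^\star\cdot X .
\]
Let $X^s\in\mathcal S$ take the value $(1,0,0)$ at time $s$. On $[s,T]$, it is the response to a common shock at $s$. We assume that
\begin{equation}\label{nondeg}
0<b<2a^B\qquad\text{and}\qquad 3a^I\eta^B\ne(3a^B-b)(\eta^I-\eta^B).
\end{equation}
The second condition follows from the first when $\eta^I\le\eta^B$. In particular, \eqref{nondeg} holds for the parameters in Section 4 of \cite{BSB}.

\begin{lemma}\label{lem:span}
Assume \eqref{nondeg}.
\begin{itemize}
\item[$(i)$] As $s$ ranges over any set of positive measure, the paths $X^s$ span $\mathcal S$.
\item[$(ii)$] The space $\Xi=\{\xi[q,y;p]:(p,q,y)\in\mathcal S\}$ contains functions of the form $\tau^j+O(\tau^{j+1})$ for two distinct integers $j\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Scale $X^s$ so that $p_t=e^{k^\alpha\tau}$. On $[s,T]$, we have $q,y=O(\ell)$. The equations $\mathcal E(H^\star,0)$ then give $u,v=O(\ell)$, so that $q,y=O(\ell^2)$ and $\xi=O(\ell)$. Substituting back and using \eqref{Hstar}, we find
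\begin{align*}
2\eta^Iv_t&=\tau+\frac{k^\alpha\tau^2}2+\frac{b\tau^2}{4\eta^B}-\frac{a^I\ell^2}{2\eta^I}+O(\ell^3),\\
2\eta^Bu_t&=\tau+\frac{k^\alpha\tau^2}2+\frac{b\tau^2}{4\eta^I}-\frac{2a^B-b}4\Big(\frac1{\eta^B}-\frac1{\eta^I}\Big)\ell^2+O(\ell^3).
\end{align*}
Integration gives
\begin{equation}\label{term}
q_T=\frac{\ell^2}{4\eta^I}+O(\ell^3),\qquad
\eta^By_T-\eta^Iq_T=\frac{3a^I\eta^B-(3a^B-b)(\eta^I-\eta^B)}{12\,\eta^I\eta^B}\,\ell^3+O(\ell^4).
\end{equation}
Thus $p_T=1$, $q_T$, and $y_T$ are linearly independent analytic functions of $s\in[0,T]$. This proves $(i)$.

By $(i)$, applied to shock times close to zero, every element of $\mathcal S$ solves $\mathcal E(H^\star,0)$ with signals $(p,p)$. The trader's equation then gives
\begin{equation}\label{wedge}
\xi_t=2a^Br_T-2a^Iq_T+2\int_t^T(\phi^Br-\phi^Iq).
\end{equation}
Every path in the kernel of $X\mapsto\xi$ therefore stays in the plane $\{\phi^B(y-q)=\phi^Iq\}$. So the kernel has dimension at most two. If it had dimension two, its values at each time $s$ would fill this plane, which contains $(1,0,0)$. Every $X^s$ would then lie in the kernel, contrary to $(i)$. Hence $\dim\Xi\ge2$. As $\Xi$ consists of analytic functions, two of them vanish to different finite orders at $T$.
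\end{proof}

\subsection{Non-convergence}

\begin{theorem}\label{thm:gap}
Assume \eqref{nondeg}, and fix a standard mean field equilibrium, open-loop or closed-loop. There are $c>0$ and $N_0$ such that, for $N\ge N_0$, every revealing equilibrium of the game with $N$ traders satisfies
\[
\E\int_0^T\Big(|\nu^1_t-\nu^{I,\star}_t|^2+|\nu^B_t-\nu^{B,\star}_t|^2\Big)\,\d t\ \ge\ c .
\]
\end{theorem}

\begin{proof}
Suppose that the left-hand side tends to zero along a sequence of revealing equilibria with $N\to\infty$. We use the It\^o isometry and pass to a subsequence. Then, for $s$ in a set $\mathcal T$ of full measure, the responses to the common shock converge in $L^2$ to their mean field counterparts, and
\begin{equation}\label{dconv}
d^{s,N}+\eps z^{s,N}\to G^\circ e^s\quad\text{in }L^2 .
\end{equation}
Set $s_0=T-\delta$.

\medskip\noindent\emph{Step 1: the common shocks.}
By Lemma \ref{lem:span}, there are three times in $\mathcal T\cap(0,s_0)$ whose paths $X^s$ form a basis of $\mathcal S$. Given $X=(p,q,y)\in\mathcal S$, take the corresponding linear combination of the responses in the finite game. On $[s_0,T]$, it solves $\mathcal E(H_N,K_N)$ with signals $(p,p)$, and it converges to $(q,y)$ in $H^1$. The broker's equation and Lemma \ref{lem:apriori}$(i)$ give
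\begin{equation}\label{Hconv}
H_N^*\xi\to(H^\star)^*\xi\quad\text{in }L^2(s_0,T),\qquad\text{for every }\xi\in\Xi .
\end{equation}

Let $\mathcal S_0$ be the space of pairs $(q,y)$ with $(0,q,y)\in\mathcal S$. Evaluation at any time maps $\mathcal S_0$ bijectively onto $\R^2$. The approximations of a basis of $\mathcal S_0$ therefore have independent values at any fixed $s\geq s_0$, for large $N$. With Lemma \ref{lem:apriori}$(iii)$, this yields the following fact. If solutions of $\mathcal E(H_N,K_N)$ on $[s,T]$ have zero signals and convergent initial values, then they converge in $H^1$ to an element of $\mathcal S_0$.

\medskip\noindent\emph{Step 2: the broker's response to private shocks.}
By Lemma \ref{lem:apriori}$(ii)$, we may assume that $Z^{s_0,N}$ converges weakly in $H^1$, and hence uniformly. For $s\ge s_0$, the difference $e^{k\ell}Z^{s,N}-e^{k\delta}Z^{s_0,N}$ has zero signals on $[s,T]$, and its initial value converges. By Step 1, $Z^{s,N}$ converges weakly for every $s\ge s_0$.

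From now on, $s\in\mathcal T\cap(s_0,T)$, and $Z^s,u^s,z^s$ denote the weak limits. They inherit the bounds of Lemma \ref{lem:apriori}$(ii)$. With \eqref{dconv}, these give
\[
Z^s_T=\Big(\frac{\ell^2}{4\eta^I},\,0\Big)+O(\ell^3).
\]
Subtract from $e^{k\delta}Z^{s_0}$ the element of $\mathcal S_0$ with the same terminal value. Call the result $Z^\dagger$, and let $u^\dagger$ be the derivative of its second component. On $[s,T]$, the path $e^{k\ell}Z^s-Z^\dagger$ is the element of $\mathcal S_0$ with terminal value $e^{k\ell}Z^s_T$. Elements of $\mathcal S_0$ satisfy $2\eta^Bu_T=-(2a^B-b)r_T$, and their second derivatives are bounded by a multiple of the size of their terminal value. Therefore, uniformly on $[s,T]$,
\begin{equation}\label{ushape}
e^{k\ell}u^s=u^\dagger+\chi\ell^2+O(\ell^3),\qquad \chi=\frac{2a^B-b}{8\eta^I\eta^B}>0 .
\end{equation}
The function $u^\dagger$ does not depend on $s$.

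\medskip\noindent\emph{Step 3: the traders' response.}
We have no bound on $K_N$, but we can use \eqref{Kid}. For $s'\in\mathcal T\cap(s,T)$, pair the second equation in \eqref{dz} with $d^{s',N}+\eps z^{s',N}$ to get
\[
\big\langle\DI[Vz^{s,N};bu^{s,N}],\,d^{s',N}+\eps z^{s',N}\big\rangle=-b\,\eps\,\langle Vz^{s,N},u^{s',N}\rangle\longrightarrow0 .
\]
By \eqref{dconv}, $\DI[Vz^s;bu^s]$ is orthogonal to all the functions $G^\circ e^{s'}$. The $e^{s'}$ span a dense subspace of $L^2(s,T)$, and $G^\circ$ has dense range there because $f_0^\circ>0$ on $[0,T)$. Hence $\DI[Vz^s;bu^s]=0$ on $[s,T]$.

Since $|Vz^s|\le C\ell^4$, this gives $2\eta^Iz^s=bV^*u^s+O(\ell^4)$, and in particular $z^s=O(\ell^3)$. Setting $\Phi(\tau)=\int_{T-\tau}^Tu^\dagger$, we obtain from \eqref{ushape} that
\begin{equation}\label{zshape}
\frac{2\eta^I}{b}\,e^{k\ell}z^s_t=\Phi(\tau)+\chi\ell^2\tau+O(\ell^4).
\end{equation}

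\medskip\noindent\emph{Step 4: the contradiction.}
Let $\xi=\tau^j+O(\tau^{j+1})$ belong to $\Xi$. Pass to the limit in $\langle z^{s,N},\xi\rangle=\langle u^{s,N},H_N^*\xi\rangle$. By \eqref{Hconv} and \eqref{Hstar},
\[
\langle z^s,\xi\rangle=\langle u^s,(H^\star)^*\xi\rangle=O(\ell^{j+5}).
\]
Inserting \eqref{zshape}, we find
\begin{equation}\label{moments}
M_j(\ell):=\int_0^\ell\tau^j\Phi(\tau)\,\d\tau=-\frac{\chi}{j+2}\,\ell^{j+4}+O(\ell^{j+5}).
\end{equation}
This holds for almost every $\ell\leq\delta$, and hence for all of them. By Lemma \ref{lem:span}$(ii)$, it holds for two integers $j<j'$. Integration by parts gives
\[
M_{j'}(\ell)=\ell^{j'-j}M_j(\ell)-(j'-j)\int_0^\ell\tau^{j'-j-1}M_j(\tau)\,\d\tau
=-\frac{\chi\,(j+4)}{(j+2)(j'+4)}\,\ell^{j'+4}+O(\ell^{j'+5}).
\]
Comparison with \eqref{moments} for $j'$ yields $(j+4)/(j+2)=(j'+4)/(j'+2)$. Thus $j=j'$, a contradiction.
\end{proof}

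\begin{remark}
The solution of \cite{BSB} does give an approximate equilibrium. Let every player use the open-loop mean field speed as a function of the signals, so that $H=L=K=0$. The traders are then exactly optimal. The broker's criterion is strongly concave and the adapted part of his gradient is linear in $\theta$, so he can gain at most $O(1/N)$. Theorem \ref{thm:gap} shows that, for large $N$, no revealing equilibrium has an outcome close to this one.
\end{remark}

\section{The equilibrium for small permanent impact}\label{sec:exist}

We construct an equilibrium as a fixed point for the reactions $(H,K)$. Given the reactions, we solve the optimality conditions. Given the resulting speeds, we work out what each side infers from the other, and this defines new reactions. The inference is singular at $T$, where the speeds stop responding to the signals.

Let $\mathcal K$ be the space of complex operators
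\[
(\mathcal Ow)_t=o(t)\,w_t+\int_0^to(t,s)\,w_s\,\d s
\]
whose multiplier and kernel are bounded and continuous for $0\le s\le t<T$. Its norm is $\sup|o(t)|+T\sup|o(t,s)|$, which makes it a Banach algebra. Let $\mathcal K_0$ be the subspace on which $o(t)/\tau$ is bounded, with $\sup|o(t)|/\tau$ in place of $\sup|o(t)|$ in the norm. For $H\in\mathcal K_0$,
\begin{equation}\label{K0}
|(H^*x)_s|\le C\,\|H\|_{\mathcal K_0}\,\ell\,\sup_{[s,T)}|x| .
\end{equation}
For complex operators, the star denotes the transpose. We let $\mathcal B_\varrho$ be the set of $(b,H,K)\in\mathbb C\times\mathcal K_0\times\mathcal K$ whose three components have norm less than $\varrho$. We repeatedly use a consequence of Cauchy's inequalities: a uniformly bounded family of holomorphic functions defines a holomorphic map for the supremum norm.

\subsection{The optimal speeds for given reactions}

\begin{lemma}\label{lem:feedback}
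There are $\varrho,C>0$ such that the following hold on $\mathcal B_\varrho$.
\begin{itemize}
\item[$(i)$] Let $\vartheta$ be a multiple of $e^s$, and $p$ a multiple of $e^{\alpha,s}$. For any initial value, $\mathcal E(H,K)$ has a unique solution on $[s,T]$ with signals $(p+\vartheta,p)$. It satisfies
\[
\dot q=g_\alpha p+g_0\vartheta+g_1q+g_2y,\qquad \dot y=h_\alpha p+h_0\vartheta+h_1q+h_2y .
\]
Likewise, $\DI[q;\vartheta]+K^*q=0$ has a unique solution, and it satisfies $\dot q=f_0\vartheta+f_1q$. The ten coefficients do not depend on $s$. They are continuous on $[0,T)$, bounded by $C$, and holomorphic in $(b,H,K)$.
\item[$(ii)$] The functions $m_0=g_0-f_0$, $m_1=g_1-f_1$, and $m_2=g_2$ satisfy
\[
|m_0|\le C|b|\tau^3,\qquad |m_1|+|m_2|\le C|b|\tau .
\]
\item[$(iii)$] The functions $f_0/\tau$, $g_0/\tau$, $h_0/\tau^2$, and $h_1$ have modulus in $[1/C,C]$ and argument in $[-\pi/8,\pi/8]$.
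\end{itemize}
\end{lemma}

\begin{proof}
Let $A^i_s$ be the compression of $A^i$ to $L^2(s,T)$. At $(b,H,K)=0$, the system for $(v,u)$ is triangular, with diagonal entries $A^I_s$ and $A^B_s$. These operators are uniformly coercive. Each is a positive constant plus an integral operator with a continuous kernel. Their inverses are thus bounded, uniformly in $s$, for both the $L^2$ norm and the supremum norm, and they preserve joint continuity in $(t,s)$.

On $\mathcal B_\varrho$, the system is perturbed by $O(\varrho)$ in both norms. A Neumann series gives existence, uniqueness, boundedness, and holomorphy, and the same argument applies to the single equation. Define the coefficients at time $s$ by the initial speeds of the solutions that start at $s$. Since restrictions of solutions are solutions, the feedback equations in $(i)$ follow from uniqueness.

Take $\vartheta=e^s$, $p=0$, and zero initial inventories. The forcing term is $O(\ell)$, so $v,u,\xi=O(\ell)$. The broker's equation and \eqref{K0} improve this to $u=O(\ell^2)$. Thus the four functions in $(iii)$ are uniformly bounded.

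Now take $p=0$ and any initial value. The difference $z$ between the traders' speeds in the system and in the single equation solves $\DI[Vz;bu]+K^*Vz=0$. Hence $\sup|z|\le C|b|\,\ell\sup|u|$, which gives $(ii)$.

At the origin, $f_0=g_0=f_0^\circ\ge c\tau$ and $f_1=g_1=f_1^\circ$. For $p=0$, differentiating $u\psi^B-y\dot\psi^B$ gives
\[
\eta^B\big(\psi^B_su_s-\dot\psi^B_sy_s\big)=a^Bq_T+\phi^B\int_s^T\psi^Bq .
\]
If $(\vartheta_s,q_s,y_s)=(1,0,0)$, then $q\ge0$ and $q_T\ge c\ell^2$. If $(\vartheta_s,q_s,y_s)=(0,1,0)$, then $q\ge c$. So, at the origin, the four functions in $(iii)$ are real and bounded below by a positive constant. Cauchy's inequalities give $(iii)$ after reducing $\varrho$.
\end{proof}

\subsection{The reactions implied by learning}

We set the common signal aside for the moment. A broker who sees the average speed $v$ infers $\tilde\vartheta$ and trades at speed $L'v$, where
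\begin{equation}\label{Lprime}
q=Vv,\qquad \tilde\vartheta=\frac{v-g_1q-g_2y}{g_0},\qquad L'v=\dot y=h_0\tilde\vartheta+h_1q+h_2y,\qquad y_0=0 .
\end{equation}
A trader who sees the broker's speed $w$ reconstructs the average signal and the average inventory from
\begin{equation}\label{filter}
y=Vw,\qquad \hat\vartheta=\frac{w-h_1\hat q-h_2y}{h_0},\qquad \dot{\hat q}=g_0\hat\vartheta+g_1\hat q+g_2y,\qquad \hat q_0=0 .
\end{equation}
Her reaction, and her own influence on the price drift, are
\[
H'w=(\Id-f_1V)^{-1}\big(m_0\hat\vartheta+m_1\hat q+m_2y\big),\qquad K'=b\,\eps\,\big(\Id-(1-\eps)L'H'\big)^{-1}L' .
\]

\begin{lemma}\label{lem:map}
After reducing $\varrho$, the map $(b,H,K,\eps)\mapsto(H',K')\in\mathcal K_0\times\mathcal K$ is holomorphic on $\mathcal B_\varrho\times\{|\eps|<1\}$, and
\[
\|L'\|_{\mathcal K}\le C,\qquad \|H'\|_{\mathcal K_0}\le C|b|,\qquad \|K'\|_{\mathcal K}\le C|b|\,|\eps| .
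\]
\end{lemma}

\begin{proof}
Since $h_0/g_0$ is bounded, \eqref{Lprime} is a linear equation for $y$ with bounded coefficients. This bounds $L'$. With $\kappa=g_0/h_0$, equation \eqref{filter} reads
\[
\dot{\hat q}=-(\kappa h_1-g_1)\,\hat q+\kappa w+(g_2-\kappa h_2)Vw .
\]
By Lemma \ref{lem:feedback}$(iii)$, $|\kappa|\le C/\tau$ and $\operatorname{Re}(\kappa h_1)>0$. The forward propagator of this equation is therefore bounded. So $w\mapsto\hat q$ is an integral operator whose kernel at $(t,s)$ has modulus at most $C/\tau$. Now
\[
m_0\hat\vartheta+m_1\hat q+m_2y=\frac{m_0}{h_0}\,w+\Big(m_1-\frac{m_0h_1}{h_0}\Big)\hat q+\Big(m_2-\frac{m_0h_2}{h_0}\Big)Vw .
\]
All three coefficients are $O(|b|\tau)$, which cancels the singularity and bounds $H'$. For small $\varrho$, a Neumann series in $\mathcal K$ defines and bounds $K'$. The multipliers and kernels are holomorphic at each point and uniformly bounded, so the map is holomorphic.
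\end{proof}

\subsection{The equilibrium and its limit}

\begin{theorem}\label{thm:exist}
There is $b_0>0$, independent of $N$, $\sigma^\alpha$, and $\sigma^I$, such that the following hold for $0<b<b_0$.
\begin{itemize}
\item[$(i)$] For every $N\ge2$, there is exactly one revealing equilibrium with $\|H\|_{\mathcal K_0}\le\varrho/2$ and $\|K\|_{\mathcal K}\le\varrho/2$. Its outcome is
\begin{equation}\label{outcome}
\begin{aligned}
\bar\nu&=g_\alpha\alpha+g_0\theta+g_1\bar Q+g_2Y,\qquad \nu^B=h_\alpha\alpha+h_0\theta+h_1\bar Q+h_2Y,\\
\nu^n&=\bar\nu+f_0(\alpha^n-\theta)+f_1(Q^n-\bar Q).
\end{aligned}
\end{equation}
The strategies do not depend on $\sigma^\alpha$ or $\sigma^I$.
\item[$(ii)$] As $N\to\infty$, the coefficients converge uniformly and $H$ converges to some $H_\infty$ in $\mathcal K_0$, both at rate $1/N$. Let $\bar\nu^\infty$ and $\nu^{B,\infty}$ be given by \eqref{outcome} with the limiting coefficients and $\theta=0$. Then, with $C$ independent of $N$ and $\sigma^I$,
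\[
\E\big[\|\bar\nu-\bar\nu^\infty\|^2+\|\nu^B-\nu^{B,\infty}\|^2\big]\le C\big(N^{-2}+(\sigma^I)^2N^{-1}\big).
\]
\item[$(iii)$] Write $\E_t$ for the expectation given the common signal up to time $t$. The limiting speeds and inventories satisfy
\begin{align*}
2\eta^I\bar\nu^\infty_t&=\E_t\Big[-2a^I\bar Q_T+\int_t^T\big(b\nu^{B,\infty}+\alpha-2\phi^I\bar Q\big)\Big],\\
2\eta^B\nu^{B,\infty}_t&=\E_t\Big[(b-2a^B)\bar Q^B_T+\int_t^T\big(b\bar\nu^\infty+\alpha-2\phi^B\bar Q^B\big)+(H_\infty^*\xi)_t\Big],
\end{align*}
where $\xi_t=2a^B\bar Q^B_T-2a^I\bar Q_T+2\int_t^T(\phi^B\bar Q^B-\phi^I\bar Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:map} and Cauchy's inequalities, the map $(H,K)\mapsto(H',K')$ has size and Lipschitz constant $O(|b|)$ on the closed ball of radius $\varrho/2$. For $|b|<b_0$ and $|\eps|<1$, it is a contraction of this ball. Its fixed point is the uniform limit of the iterates of zero. So the fixed point is holomorphic in $(b,\eps)$, and real when they are real.

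\medskip\noindent\emph{Existence.}
Take the fixed point for $\eps=1/N$, and set $L=L'$ and $G=(\Id-f_1V)^{-1}f_0$. For any $\vartheta\in L^2$, let $(q,y)$ solve the feedback equations of Lemma \ref{lem:feedback}$(i)$ on $[0,T]$, from zero and with $p=0$. Putting $v=\dot q$ in \eqref{Lprime} returns $\tilde\vartheta=\vartheta$. Putting $w=\dot y$ in \eqref{filter} returns $(\hat\vartheta,\hat q)=(\vartheta,q)$. Hence
\begin{equation}\label{consistent}
L'\dot q=\dot y,\qquad G\vartheta+H'\dot y=(\Id-f_1V)^{-1}(\dot q-f_1q)=\dot q .
\end{equation}
Since $LH=O(b)$, the inverses required of a linear profile exist, and \eqref{consistent} shows that $U\vartheta=\dot y$.

Define $G^\alpha p$ and $U^\alpha p$ as the speeds produced by the feedback equations with input $p\in L^2$ and $\vartheta=0$. Set $F=G^\alpha-HU^\alpha$ and $F^B=U^\alpha-LG^\alpha$. The resulting profile has outcome \eqref{outcome}, and its operator \eqref{K} is $K'=K$.

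The functions $f_0$, $h_0$, and $g_0$ do not vanish before $T$. Thus $G$, $U$, and $G+HU$ have causal inverses on $L^2(0,t)$ for every $t<T$. In particular, the profile is revealing. Condition $(ii)$ of Lemma \ref{lem:foc} holds by Lemma \ref{lem:feedback}$(i)$. Condition $(i)$ holds for small $b_0$, because
\[
\langle Vw,Kw\rangle\le Cb\|w\|^2,\qquad \Lambda(Hw,w;0)\le(Cb-\eta^B)\|w\|^2 .
\]
So the profile is an equilibrium. The volatilities do not enter its construction.

\medskip\noindent\emph{Uniqueness.}
Take any revealing equilibrium with $(H,K)$ in the ball. By Lemmas \ref{lem:foc} and \ref{lem:feedback}, its responses to shocks follow the feedback equations for this pair. The families $e^s$ and $e^{\alpha,s}$ each span a dense subspace of $L^2$, so the same is true of its response to any input. The identities \eqref{consistent} do not use the fixed point property. They give
\[
HU=H'U,\qquad L(G+HU)=L'(G+HU).
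\]
By invertibility on each $L^2(0,t)$, we get $H=H'$ and $L=L'$, and hence $K=K'$. So $(H,K)$ is the fixed point, and it determines the profile.

\medskip\noindent\emph{The limit.}
Cauchy's inequalities in $\eps$ give the rate $1/N$. The estimate in $(ii)$ follows from Gronwall's lemma and $\E\|\theta\|^2\le C(\sigma^I)^2/N$. At $\eps=0$, we have $K=0$, so the responses to common shocks solve $\mathcal E(H_\infty,0)$. Integrating them against $W^\alpha$ and using \eqref{wedge} gives $(iii)$.
\end{proof}

Without the term $H_\infty^*\xi$, the equations in $(iii)$ are the mean field system of \cite{BSB}. The process $\xi$ compares the marginal inventory cost of the broker with that of his clients. The new term is the value to him of the inventory that his trades induce the clients to take on. The uniqueness argument shows that $H$ is determined by behaviour on the equilibrium path, so the effect does not rest on threats.

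\subsection{The effect of the private signals on the limit}

We write $\nu^{B,\infty}_k$ to display the mean-reversion rate of the private signals. Let $\nu^{B,\star}$ be the broker's speed in \cite{BSB}, which does not depend on $k$.

\begin{theorem}\label{thm:k}
Assume that $a^I\eta^B\ne a^B(\eta^I-\eta^B)$. For each $k>0$, as $b\to0$,
\[
\nu^{B,\infty}_k=\nu^{B,\star}+b\,\Delta_k+O(b^2)\qquad\text{in }L^2(\Omega\times[0,T]).
\]
The process $\Delta_k$ is nonzero and does not depend on $b$ or $\sigma^I$. Moreover, $\Delta_k\ne\Delta_{k'}$ whenever $k\ne k'$.
\end{theorem}

\begin{proof}
By holomorphy, $H_\infty=bR_k+O(b^2)$ in $\mathcal K_0$ for some $R_k$. We compare $\mathcal E(H_\infty,0)$ with $\mathcal E(0,0)$. The traders' speeds agree to first order, since $u$ enters their equation through $bu$. The expansion follows, and the response of $\Delta_k$ to a common shock at time $s$ is $(A^B_s)^{-1}R_k^*\xi^s$. Here $\xi^s$ is the function \eqref{wedge} along the response to that shock at $b=0$. It does not depend on $k$.

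By \eqref{term} with $b=0$,
\[
\xi^s_T=\frac{a^B(\eta^I-\eta^B)-a^I\eta^B}{2\eta^I\eta^B}\,\ell^2+O(\ell^3).
\]
Fix $s_*$ with $\xi^{s_*}_T\ne0$, and let $\xi$ be the multiple of $\xi^{s_*}$ with $\xi_T=2\eta^I$. Set $\rho_k=R_k^*\xi$ on $[s_*,T]$; by \eqref{K0}, $\rho_k=O(\tau)$. The responses are continuous in $s$, so it suffices to show that $\rho_k\ne0$ and $\rho_k\ne\rho_{k'}$.

Let $s\ge s_*$, and let $u^s$ now be the broker's response to a private shock at $b=0$. At $\eps=0$, the terms of order $b$ in the second equation of \eqref{dz} give $R_ku^s=(A^I_s)^{-1}V^*u^s$. Pair this identity with $\xi$ and set $\bar u_k=u^s/u^s_T$. For small $\ell$, we obtain
\begin{equation}\label{orth}
\int_s^T\bar u_k\,(\rho_k-\zeta^s)=0,\qquad \zeta^s:=V(A^I_s)^{-1}\xi=\ell-\tau+O(\ell^2).
\end{equation}
The function $\zeta^s$ does not depend on $k$.

We now expand $\bar u_k$. At $b=0$, the broker's equation gives
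\[
\bar u_k(t)=1+\frac{\phi^B}{a^B}\int_t^T\frac{r}{r_T}.
\]
For signals $(p,0)$ and zero initial inventories, the equations also give
\[
r_t=-\frac1{2\eta^I}\int_s^tV^*p+O\big(\ell^3\sup|p|\big).
\]
Apply this to $p=e^{k\tau}$, which is a multiple of $e^s$, and to $p=e^{k\tau}-e^{k'\tau}$. With $x=\tau/\ell$, we find
\[
r^k=-\frac{\ell^2}{4\eta^I}(1-x^2)+O(\ell^3),\qquad r^k-r^{k'}=-\frac{(k-k')\ell^3}{12\eta^I}(1-x^3)+O(\ell^4).
\]
In particular, $u^s_T\neq0$ for small $\ell$, and
\[
\frac{r^k}{r^k_T}-\frac{r^{k'}}{r^{k'}_T}=\frac{(k-k')\ell}3\,(x^2-x^3)+O(\ell^2).
\]
With $P(x)=x^3/3-x^4/4$, it follows that
\[
\bar u_k=1+O(\ell),\qquad \bar u_k-\bar u_{k'}=\frac{\phi^B(k-k')}{3a^B}\,\ell^2P(x)+O(\ell^3).
\]

The first expansion and \eqref{orth} give $\int_s^T\rho_k=\ell^2/2+O(\ell^3)$, so $\rho_k\ne0$. Integration by parts then gives
\[
\int_s^TP(x)\,\rho_k=\ell^2\int_0^1xP(x)\,\d x+O(\ell^3).
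\]
If $\rho_k=\rho_{k'}$, subtracting the two identities \eqref{orth} yields
\[
0=\int_s^T(\bar u_k-\bar u_{k'})(\rho_k-\zeta^s)=\frac{\phi^B(k-k')}{3a^B}\,\ell^4\int_0^1P(x)(2x-1)\,\d x+O(\ell^5).
\]
The last integral equals $1/60$. Hence $k=k'$.
\end{proof}

\begin{corollary}
Under the assumption of Theorem \ref{thm:k}, let $k\ne k'$ and let $b>0$ be small enough. Consider the two sequences of games whose private signals have rates $k$ and $k'$, and positive volatility $\sigma^I_N\to0$. Both have the same limiting game, in which there are no private signals. The equilibria of Theorem \ref{thm:exist} converge to different limits along the two sequences.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:exist}$(ii)$, the broker's speeds converge to $\nu^{B,\infty}_k$ and $\nu^{B,\infty}_{k'}$. These differ by $b(\Delta_k-\Delta_{k'})+O(b^2)$.
\end{proof}

No solution concept that assigns a single outcome to the limiting game can describe both sequences. This applies to open-loop, closed-loop, and Stackelberg equilibria alike.

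\section{Conclusion}\label{sec:concl}

When clients learn from a broker's trades, their private signals matter even though they average out of the order flow. These signals determine how a surprise in the broker's speed is interpreted, and hence how he should externalise. Under \eqref{nondeg}, symmetric linear revealing equilibria converge to neither standard mean field equilibrium. For small permanent impact, we constructed such an equilibrium for every $N\ge2$ and found the term that the mean field system omits.

Our results do not cover nonlinear, asymmetric, or non-revealing equilibria, rules that use the price noise, or traders with different parameters. The threshold $b_0$ depends on the horizon and is not explicit. Existence for larger impact and global uniqueness remain open.

\begin{thebibliography}{99}
\bibitem{ADSB} A. Aqsha, F. Drissi, and L. S\'anchez-Betancourt. Strategic learning and trading in broker-mediated markets. arXiv:2412.20847.
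\bibitem{Bab} S. Babichenko. Forecasting and manipulating the forecasts of others. arXiv:2603.12140.
\bibitem{Basar} T. Ba\c{s}ar. On the uniqueness of the Nash solution in linear-quadratic differential games. \emph{International Journal of Game Theory}, 5:65--90, 1976.
\bibitem{BCY} P. Bergault, P. Cardaliaguet, and W. Yan. Optimal hedging of an informed broker facing many traders. arXiv:2506.08992.
\bibitem{BSB} P. Bergault and L. S\'anchez-Betancourt. A mean field game between informed traders and a broker. arXiv:2401.05257.
\bibitem{CCP} P. Cardaliaguet, M. Cirant, and A. Porretta. Remarks on Nash equilibria in mean field game models with a major player. arXiv:1811.02811.
\bibitem{CW} R. Carmona and P. Wang. An alternative approach to mean field game with major and minor players, and applications to herders impacts. arXiv:1610.05404.
\bibitem{CJSB} \'A. Cartea, S. Jaimungal, and L. S\'anchez-Betancourt. Nash equilibrium between brokers and traders. arXiv:2407.10561.
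\bibitem{CMSB} \'A. Cartea, A. Mathieu, and L. S\'anchez-Betancourt. Market making and informed trading: leakage of information and adverse selection. arXiv:2612.18365.
\bibitem{CSB} \'A. Cartea and L. S\'anchez-Betancourt. Brokers and informed traders: dealing with toxic flow and extracting trading signals. \emph{SIAM Journal on Financial Mathematics}, 2025.
\bibitem{FLP} D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79:46--71, 1998.
\bibitem{FT} D. Fudenberg and J. Tirole. A ``signal-jamming'' theory of predation. \emph{RAND Journal of Economics}, 17:366--376, 1986.
\bibitem{Huang} M. Huang. Large-population LQG games involving a major player: the Nash certainty equivalence principle. \emph{SIAM Journal on Control and Optimization}, 48:3318--3353, 2010.
\bibitem{KM} P. Klemperer and M. Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica}, 57:1243--1277, 1989.
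\bibitem{WJ} X. Wu and S. Jaimungal. Broker-trader partial information Nash-equilibria. arXiv:2412.17712.
\end{thebibliography}

\end{document}
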